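\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Hom}{Hom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{(\mathbb{R}^{n})^{\otimes #1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Brauer's Equivariant Layers from a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Brauer's diagrams span the equivariant linear maps between any two tensor powers of $\R^n$, for the orthogonal group $O(n)$, the special orthogonal group $SO(n)$ and the symplectic group $Sp(n)$. The First Fundamental Theorem of Invariant Theory is proved along the way, for all three groups at once, from a single sum-of-squares identity. The only tools are matrix multiplication, the derivative of the matrix exponential, and orthogonal projection.
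\end{abstract}

\section{Introduction}

To build an equivariant neural network, one needs to know which linear maps between its layers commute with the symmetry group. \citet{pc} answered this question for $O(n)$, $SO(n)$ and $Sp(n)$ when the layers are tensor powers of $\R^n$: the equivariant maps are spanned by explicit matrices, indexed by diagrams that go back to \citet{brauer}.

That proof turns equivariant maps into invariants, and then quotes the First Fundamental Theorem of Invariant Theory once for each group. The difficulty lies in the quoted theorems. Their usual proofs depend on the Capelli identity or on the invariant theory of the general linear group, and more recent ones depend on Brownian motion or Gaussian integration.

In this paper, we replace these tools by one calculation. Let $T$ be an invariant tensor of order $d\geq1$, and let $D_{ab}$ be the operator that changes one factor $e_b$ into $e_a$ in all possible ways. If all contractions of $T$ vanish, then
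\begin{equation}\label{eq:intro}
  \sum_{a,b}\|D_{ab}T\|^2=\pm\, d\,\|T\|^2 .
\end{equation}
For $Sp(n)$ the sign is negative, so $T=0$. For $O(n)$ and $SO(n)$ it is positive, but the terms with $a=b$ already exceed the right-hand side if $T$ has a nonzero entry with a repeated index. This leaves only zero for $O(n)$, and only the multiples of the determinant for $SO(n)$. An induction on $d$ then gives the spanning sets.

Our contributions are the following.
\begin{enumerate}
\item We prove the three spanning theorems of \citet{pc}, in every dimension and for all tensor orders, without quoting any result from invariant theory or representation theory.
\item We treat the three groups by the same argument, directly over $\R$. The determinant appears as the equality case of an inequality, and $Sp(n)$ is handled without complexifying it or passing to a compact group.
\item We include the verification that the spanning sets are bases for large $n$, so that no part of the theorems rests on a citation.
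\end{enumerate}
The theorems are stated in Section~\ref{sec:main}. The First Fundamental Theorem is proved in Appendices~\ref{app:squares} and~\ref{app:fft}, and Appendix~\ref{app:matrices} translates it into the language of matrices.

\section{Preliminaries}

All vector spaces are real, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. For $I=(i_1,\dots,i_d)\in[n]^d$ we put $e_I=e_{i_1}\otimes\dots\otimes e_{i_d}$, and we write tensors as $T=\sum_I T_Ie_I$. By convention, $\V{0}=\R$ and an empty product is $1$.

We give $\V{d}$ the Euclidean inner product $(\cdot,\cdot)$ for which the $e_I$ are orthonormal. Norms, transposes and orthogonality always refer to this inner product, even when the group is symplectic. We identify a tensor $T$ with the multilinear form
\[
  T(v_1,\dots,v_d)=(T,\,v_1\otimes\dots\otimes v_d).
\]

\section{The groups $O(n)$, $SO(n)$ and $Sp(n)$}

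We fix an $n\times n$ matrix $\Omega$ and a sign $\eta$ in one of two ways.
\begin{enumerate}
\item In the orthogonal case, $\Omega$ is the identity matrix $I_n$, and $\eta=1$.
\item In the symplectic case, $n=2m$, the matrix $\Omega$ is block diagonal with $m$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and $\eta=-1$. Thus $e_1,\dots,e_n$ is the symplectic basis, which is often labelled $e_1,e_{1'},\dots,e_m,e_{m'}$.
\end{enumerate}
In both cases
\begin{equation}\label{eq:Omega}
  \Omega^\top=\Omega^{-1}=\eta\,\Omega .
\end{equation}
The matrices $g$ with $g^\top\Omega g=\Omega$ form the group $O(n)$ in the first case and $Sp(n)$ in the second. The elements of $O(n)$ with determinant $1$ form $SO(n)$. From now on, $G$ is any one of these three groups.

Inverting $g^\top\Omega g=\Omega$ and using \eqref{eq:Omega} gives $g\Omega g^\top=\Omega$. Hence $G$ is closed under transposition.

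\section{Tensor powers as representations of $G$}

An element $g\in G$ acts on $\V{d}$ by $g^{\otimes d}$. A tensor is \emph{invariant} if it is fixed by $G$. Since $G$ is closed under transposition, this is equivalent to $T(gv_1,\dots,gv_d)=T(v_1,\dots,v_d)$ for all $g\in G$ and all vectors $v_p$. The basic invariant is
\[
  \omega=\sum_{a,b}\Omega_{a,b}\,e_a\otimes e_b,
  \qquad\text{that is,}\qquad \omega(u,v)=u^\top\Omega v .
\]

The learnable linear layers of a $G$-equivariant network are the elements of $\Hom_G(\V{k},\V{l})$. These are the matrices $M=(M_{I,J})$, with $I\in[n]^l$ and $J\in[n]^k$, such that $Mg^{\otimes k}=g^{\otimes l}M$ for all $g\in G$.

\section{Spanning Sets for $\Hom_G(\V{k},\V{l})$}\label{sec:main}

Let $k,l\geq0$. Draw the vertices $1,\dots,l$ in a top row and the vertices $l+1,\dots,l+k$ in a bottom row. We use the terminology of \citet{pc}.

\begin{defn}
A \emph{$(k,l)$--Brauer diagram} $\beta$ is a partition of the vertices into pairs, called edges. An \emph{$(l+k)\backslash n$--diagram} $\alpha$ consists of $n$ \emph{free} vertices $t_1<\dots<t_n$ and a partition of the other vertices into edges. Whenever we write an edge as $\{p,q\}$, we take $p<q$.
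\end{defn}

There are $(l+k-1)!!$ Brauer diagrams if $l+k$ is even, and none if it is odd. Diagrams of the second kind exist exactly when $l+k-n$ is even and nonnegative.

\begin{defn}\label{def:matrices}
For $I\in[n]^l$ and $J\in[n]^k$, let $(x_1,\dots,x_{l+k})$ be $I$ followed by $J$. In the orthogonal case, define matrices $E_\beta$ and $H_\alpha$ by
\[
  (E_\beta)_{I,J}=\prod_{\{p,q\}\in\beta}\delta_{x_p,x_q},
  \qquad
  (H_\alpha)_{I,J}=\det(e_{x_{t_1}},\dots,e_{x_{t_n}})\prod_{\{p,q\}\in\alpha}\delta_{x_p,x_q}.
\]
In the symplectic case, define $F_\beta$ by
\[
  (F_\beta)_{I,J}=
  \prod_{\substack{\{p,q\}\in\beta\\ \text{between the rows}}}\delta_{x_p,x_q}
  \prod_{\substack{\{p,q\}\in\beta\\ \text{within a row}}}\Omega_{x_p,x_q}.
\]
\end{defn}

The following three statements make up the main result of \citet{pc}. In each of them, $\beta$ ranges over the $(k,l)$--Brauer diagrams.

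\begin{theorem}[The orthogonal group]\label{thm:O}
For all $n\geq1$ and $k,l\geq0$, the matrices $E_\beta$ span $\Hom_{O(n)}(\V{k},\V{l})$. They form a basis if $2n\geq l+k$.
\end{theorem}

\begin{theorem}[The symplectic group]\label{thm:Sp}
For all even $n\geq2$ and all $k,l\geq0$, the matrices $F_\beta$ span $\Hom_{Sp(n)}(\V{k},\V{l})$. They form a basis if $n\geq l+k$.
\end{theorem}

\begin{theorem}[The special orthogonal group]\label{thm:SO}
For all $n\geq1$ and $k,l\geq0$, the matrices $E_\beta$, together with the matrices $H_\alpha$ of the $(l+k)\backslash n$--diagrams, span $\Hom_{SO(n)}(\V{k},\V{l})$. In particular, this space equals $\Hom_{O(n)}(\V{k},\V{l})$ if $l+k-n$ is negative or odd.
\end{theorem}

\begin{remark}
Equivalently, sending each diagram to its matrix defines a linear surjection from the vector space with the diagrams as a basis onto the $\Hom$-space. When there are no diagrams, the $\Hom$-space is $\{0\}$.

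For $n\geq2$, different diagrams have different matrices. Indeed, $\{p,q\}$ is an edge exactly when $x_p=x_q$ at every nonzero entry (orthogonal case), or when $x_p$ determines $x_q$ among the nonzero entries (symplectic case). For $n=1$, every diagram has the matrix $(1)$.
\end{remark}

\section{Features, Biases and Local Symmetries}

The extensions in \citet{pc} follow as they do there. Since $G$ acts trivially on feature spaces, adding features amounts to tensoring the spanning matrices with matrix units. A bias is an invariant element of $\V{l}$, which is the case $k=0$. For a product of groups, one takes Kronecker products of the spanning matrices, because the fixed space of $G_1\times G_2$ in $U_1\otimes U_2$ is
$(U_1^{G_1}\otimes U_2)\cap(U_1\otimes U_2^{G_2})=U_1^{G_1}\otimes U_2^{G_2}$.

\section{Related Work}

The First Fundamental Theorem is classical \citep{weyl}. Its diagrammatic form is due to \citet{brauer}, and the diagrams with free vertices were studied further by \citet{grood}. The linear relations among the diagram matrices are described by \citet{lz15}.

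Weyl's proof combines the Capelli identity with an induction on the dimension. The recent elementary account of \citet{dfk} goes through Weyl's polarization theorem, which it derives from the representation theory of the general linear group. The proof of \citet{abp}, for which see also \citet{gw}, needs the First Fundamental Theorem for $GL(n)$ and a lemma on invariant polynomials of a square matrix. \citet{schrijver} covers many groups at once, using the theorem for $GL(n)$, Haar measure and the Stone--Weierstrass theorem. \citet{lz16} give a short proof for $SO(n)$ that assumes the theorem for $O(n)$. None of these inputs is needed here.

The work closest to ours is that of \citet{dahlqvist}, who proves the theorem for the orthogonal, unitary and compact symplectic groups by stochastic calculus. He starts from a formula for the Casimir operator on tensors in terms of transpositions and contractions (his Proposition~4.1, after \citealp{levy}). He uses it to express the moments of Brownian motion on each group through those of unitary Brownian motion, and then lets time tend to infinity. Our Lemma~\ref{lem:squares} is equivalent to that known Casimir formula evaluated at an invariant tensor, and the comparison with the unitary Casimir operator is already present in his proof. What we add is the observation that, if the unitary part is kept as a sum of squares, the traceless invariants can be read off directly. This removes the Brownian motion, the moment formulas and the limit, and it also covers $SO(n)$.

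For $O(n)$ alone, the shortest earlier argument we know is Gaussian. If $A$ has independent standard Gaussian entries, Wick's formula writes $\mathbb{E}\,(T,A^{\otimes d}T)$ as the sum of the squares of the complete contractions of $T$. The singular value decomposition shows that this expectation is positive when $T$ is a nonzero invariant. We recall an argument of this kind from Appendix~A of \citet{kmw}. It is brief once those two theorems are granted. However, its positivity step fails for $SO(n)$, where $T=\det$ gives expectation zero, and it does not apply as it stands to the real group $Sp(n)$. Our proof uses neither theorem and treats the three groups together.

Two further ingredients are old. Splitting a tensor into a traceless part and terms with a factor $\omega$ is due to \citet[Chapter~V]{weyl}. \citet{bgh} compute this splitting from the spectrum of the operator that appears in the last term of \eqref{eq:squares}, taking Brauer's duality as known. Differentiating the invariance condition is standard in the literature on isotropic tensors; see \citet{hodge} for low orders and, as we recall it, \citet{ado} for the rotation group in general order.

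\section{Limitations and Discussion}

The theorems themselves are known, and our contribution is their proof. The argument relies on the positivity of sums of squares, so it says nothing about fields of positive characteristic, for which see \citet{dp}. Like the theorems it proves, it does not describe the linear relations among the spanning matrices when $n$ is small.

\section{Conclusion}

A sum of squares shows that, up to scalars, the determinant is the only traceless invariant of positive order for $SO(n)$, and that there is no nonzero one for $O(n)$ or $Sp(n)$. All other invariants arise by inserting copies of the defining bilinear form and taking linear combinations. The edges of a diagram record these insertions, and its free vertices record the determinant.

\appendix

\section{The Sum-of-Squares Argument}\label{app:squares}

\subsection{Two Operators on Tensors}

For an $n\times n$ matrix $X$, let $X^{(p)}$ be the operator on $\V{d}$ that applies $X$ to the $p$th factor, and put
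\[
  D(X)=X^{(1)}+\dots+X^{(d)},\qquad D_{ab}=D(e_ae_b^\top).
\]
By the product rule, $D(X)$ is the derivative of $\exp(tX)^{\otimes d}$ at $t=0$.

For $p<q$, the \emph{contraction} $C_{pq}:\V{d}\to\V{(d-2)}$ deletes the factors $v_p$ and $v_q$ from $v_1\otimes\dots\otimes v_d$ and multiplies by $\omega(v_p,v_q)$. It commutes with the action of $G$. Its transpose $C_{pq}^\top$ inserts $\omega$ in positions $p$ and $q$. A tensor is \emph{traceless} if all of its contractions vanish; for $d=1$ this is no condition.

\subsection{The Identity}

\begin{lemma}\label{lem:squares}
Every invariant $T\in\V{d}$ satisfies
\begin{equation}\label{eq:squares}
  \sum_{a,b\in[n]}\|D_{ab}T\|^2=\eta\,d\,\|T\|^2+2\sum_{p<q}\|C_{pq}T\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For any matrix $X$, let $Y=\Omega^\top X^\top\Omega$. By \eqref{eq:Omega}, $\Omega Y=X^\top\Omega$ and $Y^\top\Omega=\Omega X$, so $Z=X-Y$ satisfies $Z^\top\Omega+\Omega Z=0$. Thus $\exp(tZ)$ preserves $\omega$. It also has positive determinant, so it lies in $G$ and fixes $T$. Differentiating at $t=0$ gives $D(X)T=D(Y)T$.

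Put $f_a=\Omega^\top e_a$, so that $\omega=\sum_a e_a\otimes f_a$. For $X=e_ae_b^\top$ we have $Y=f_bf_a^\top$, and therefore
\[
  \|D_{ab}T\|^2=\bigl(D(X)T,\,D(Y)T\bigr)
  =\sum_{p,q\in[d]}\bigl(T,\;(e_be_a^\top)^{(p)}(f_bf_a^\top)^{(q)}\,T\bigr).
\]
Now sum over $a$ and $b$. If $p=q$, the two matrices act on the same factor, and
\[
  \sum_{a,b}e_be_a^\top f_bf_a^\top=\sum_{a,b}\Omega_{b,a}\,e_be_a^\top\,\Omega=\Omega^2=\eta I_n .
\]
These terms contribute $\eta\,d\,\|T\|^2$. If $p\neq q$, they act on different factors, and
\[
  \sum_{a,b}e_be_a^\top\otimes f_bf_a^\top
  =\Bigl(\sum_b e_b\otimes f_b\Bigr)\Bigl(\sum_a e_a\otimes f_a\Bigr)^{\!\top}=\omega\omega^\top .
\]
Swapping the two factors multiplies $\omega$ by $\eta$, and so leaves $\omega\omega^\top$ unchanged. Hence, for $p<q$, the pairs $(p,q)$ and $(q,p)$ each contribute $(T,C_{pq}^\top C_{pq}T)=\|C_{pq}T\|^2$.
\end{proof}

\subsection{Traceless Invariants}

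\begin{lemma}\label{lem:traceless}
Let $T$ be a traceless invariant of order $d\geq1$. If $G=SO(n)$ and $d=n$, then $T$ is a multiple of $\det$. In all other cases, $T=0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:squares} gives $\sum_{a,b}\|D_{ab}T\|^2=\eta\,d\,\|T\|^2$. If $\eta=-1$, then $T=0$.

Suppose that $\eta=1$. We have $D_{aa}e_I=\mu_a(I)e_I$, where $\mu_a(I)$ is the number of times that $a$ occurs in $I$. Keeping only the terms with $a=b$, we obtain
\[
  \sum_I T_I^2\sum_a\mu_a(I)^2\;\leq\; d\sum_I T_I^2 .
\]
But $\sum_a\mu_a(I)^2\geq\sum_a\mu_a(I)=d$, and the inequality is strict if $I$ has a repeated entry. Hence $T_I=0$ whenever $I$ has a repeated entry. This settles the case $d>n$.

Let $I$ have distinct entries. If $G=O(n)$, then invariance under the reflection that negates $e_{i_1}$ gives $T_I=-T_I$, so $T=0$. If $G=SO(n)$ and $d<n$, the same follows by negating both $e_{i_1}$ and some $e_b$ with $b$ absent from $I$.

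Finally, let $G=SO(n)$ and $d=n$. We have shown that the form $T$ vanishes when two of its arguments equal $e_1$. Every vector is a multiple of $ge_1$ for some $g\in SO(n)$, so by invariance $T$ vanishes whenever two arguments are equal. An alternating $n$-linear form on $\R^n$ is a multiple of $\det$.
\end{proof}

\section{The First Fundamental Theorem for $O(n)$, $Sp(n)$ and $SO(n)$}\label{app:fft}

To diagrams $\beta$ and $\alpha$ of the two kinds on the vertex set $[d]$, we attach the forms
\[
  P_\beta(v_1,\dots,v_d)=\prod_{\{p,q\}\in\beta}\omega(v_p,v_q),
  \qquad
  Q_\alpha(v_1,\dots,v_d)=\det(v_{t_1},\dots,v_{t_n})\prod_{\{p,q\}\in\alpha}\omega(v_p,v_q).
\]
Let $W_d$ be the span of the $P_\beta$, together with the $Q_\alpha$ if $G=SO(n)$. All of these forms are $G$-invariant. Inserting $\omega$ adds an edge to a diagram, so $C_{pq}^\top W_{d-2}\subseteq W_d$.

\begin{theorem}[First Fundamental Theorem]\label{thm:fft}
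Every invariant $T\in\V{d}$ lies in $W_d$.
\end{theorem}

\begin{proof}
We use induction on $d$, starting from $W_0=\R$. Let $d\geq1$. After subtracting its orthogonal projection onto $W_d$, we may assume that the invariant $T$ is orthogonal to $W_d$, and we must show that $T=0$.

Each contraction $C_{pq}T$ is invariant, so it lies in $W_{d-2}$ by induction. Then $C_{pq}^\top C_{pq}T\in W_d$, and hence
\[
  \|C_{pq}T\|^2=(T,\,C_{pq}^\top C_{pq}T)=0 .
\]
Thus $T$ is traceless, and Lemma~\ref{lem:traceless} shows that $T\in W_d$. Since $T$ is also orthogonal to $W_d$, it is zero.
\end{proof}

\section{From Invariants to the Spanning Matrices}\label{app:matrices}

It remains to carry out Brauer's passage between invariants and matrices, and the standard test for linear independence.

\begin{proof}[Proof of Theorems~\ref{thm:O}, \ref{thm:Sp} and~\ref{thm:SO}]
Let $d=l+k$. To a linear map $M:\V{k}\to\V{l}$, associate the form
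\[
  T_M(v_1,\dots,v_d)=(v_1\otimes\dots\otimes v_l)^\top\,\Omega^{\otimes l}M\,(v_{l+1}\otimes\dots\otimes v_d).
\]
Since $\Omega$ is invertible, $M\mapsto T_M$ is a linear bijection onto $\V{d}$. For $g\in G$ we have $g^\top\Omega=\Omega g^{-1}$, so replacing every $v_p$ by $gv_p$ has the same effect as replacing $M$ by $(g^{-1})^{\otimes l}Mg^{\otimes k}$. Hence $M$ is equivariant if and only if $T_M$ is invariant.

With the indices of Definition~\ref{def:matrices},
\[
  T_M(v_1,\dots,v_d)=\sum_{I,J}M_{I,J}\prod_{p\leq l}(\Omega^\top v_p)_{x_p}\prod_{p>l}(v_p)_{x_p}.
\]
When $M$ is the matrix of a diagram, this sum factorises. An edge $\{p,q\}$ contributes
\[
  (\Omega^\top v_p)^\top\Omega\,(\Omega^\top v_q),\qquad
  (\Omega^\top v_p)^\top v_q,\qquad\text{or}\qquad
  v_p^\top\Omega\,v_q,
\]
according to whether it lies in the top row, between the rows, or in the bottom row. By \eqref{eq:Omega}, all three equal $\omega(v_p,v_q)$. Free vertices occur only when $\Omega=I_n$, and together they contribute $\det(v_{t_1},\dots,v_{t_n})$. So the bijection sends $E_\beta$, or $F_\beta$ in the symplectic case, to $P_\beta$, and it sends $H_\alpha$ to $Q_\alpha$. The three spanning statements now follow from Theorem~\ref{thm:fft}.

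For the basis statements, we may assume that $d=2r$ is even. Let $\beta$ have edges $\{p_s,q_s\}$ for $s\in[r]$. In the orthogonal case with $2n\geq d$, take $v_{p_s}=v_{q_s}=e_s$. In the symplectic case with $n\geq d$, take $v_{p_s}=e_{2s-1}$ and $v_{q_s}=e_{2s}$. Then, for $p<q$, the value $\omega(v_p,v_q)$ is $1$ if $\{p,q\}\in\beta$ and $0$ otherwise. At these vectors, $P_\beta=1$ and $P_\gamma=0$ for every Brauer diagram $\gamma\neq\beta$. Hence the forms $P_\beta$ are linearly independent, and so are the corresponding matrices.
\end{proof}

\section{Examples}

We check identity \eqref{eq:squares} on one invariant of each group.

\subsection{$O(n)$}
For $T=\omega=\sum_a e_a\otimes e_a$, we have $D_{ab}T=e_a\otimes e_b+e_b\otimes e_a$. The left-hand side is $2n(n-1)+4n$. Since $\|T\|^2=n$ and $C_{12}T=n$, the right-hand side is $2n+2n^2$, which is the same number.

\subsection{$Sp(n)$}
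For $n=2$ and $T=\omega=e_1\otimes e_2-e_2\otimes e_1$, we have $D_{ab}T=\delta_{a,b}T$, $\|T\|^2=2$ and $C_{12}T=2$. The identity reads $4=-4+8$.

\subsection{$SO(n)$}
The tensor $T=\det$ is traceless of order $n$, and $D_{ab}T=\delta_{a,b}T$. Both sides equal $n\|T\|^2$. This is the equality case in the proof of Lemma~\ref{lem:traceless}.

\end{document}
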